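# The sharp discretization error in auction models with many velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a repeated auction in which $n$ sellers bid in $[0,1]$, a fixed number of lowest bids win, and each seller then raises or lowers her bid by her own fixed step. Suppose that the steps take $K$ distinct values, that the largest is $\eta\le1/2$, and that any two differ by a factor of at most $\rho$. We prove that, at all times, the bids and the max-price are within
$$C(\rho)\,\eta\,\min\{K,\log n,\log(1/\eta)\}$$
of those of the continuous model. For every $\rho>1$ this order is optimal in the worst case. Carinci, Ferrari, Franceschini and Manelli obtained a bound linear in $n$ for one step size, and a bound with an unspecified, data-dependent constant for two. As an application we prove a hydrodynamic limit for any law of bids and velocities with bounded velocity ratio, with no relation required between $n$ and the step size.

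## 1 Introduction

Sellers in a repeated auction can adapt by a very simple rule: ask for more after winning and for less after losing. Pinasco, Saintier and Kind [9] turned this rule into a particle system, and Carinci, Ferrari, Franceschini and Manelli [3] allowed each seller her own speed of adjustment. There are $n$ sellers, with bids in $[0,1]$ and velocities $v_i>0$. Every $\gamma$ units of time the $k=pn$ lowest bids win, where $1\le k<n$. Seller $i$ adds $\gamma v_i$ to her bid if she won and subtracts it if she lost, and the result is projected onto $[0,1]$. The highest winning bid is called the max-price.

For small $\gamma$, the paper [3] replaces this system by a continuous one. Bids move ballistically toward the max-price, whose velocity is governed by a harmonic mean, and slow bids may detach from it. Two convergence theorems justify the replacement. When all velocities equal $1$, the two models stay within $(3n+2)\gamma$ of each other [3, Theorem 4.1]. With two velocities the error is $O(\gamma)$, with a constant that depends on the whole initial configuration [3, Section 6.4]. Neither estimate is uniform in the size of the market, and the first is empty once $n\ge1/\gamma$.

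Two other lines of work are relevant. Sharifnassab, Tsitsiklis and Golestani [10] showed that gradient flows of convex piecewise linear functions have bounded sensitivity to cumulative perturbations. The continuous auction is such a flow. Their theorem therefore gives an $O(\gamma)$ error on the line for each fixed finite system, with a constant that depends on the system and is built by induction on the dimension.

Logarithmic discrepancies are familiar from cup games, in which a greedy player removes water from the fullest cups. See Dietz and Sleator [4], Adler et al. [1], whose lower bound holds with fixed filling rates, and Kuszmaul [6]. If the number of cups served may vary, the backlog becomes linear in $n$ [7]. These results bound backlogs, not the distance to a fluid trajectory, but we borrow ideas from them. The exponential barrier in Lemma 4.4 and the staged construction in Section 5 are modelled on [1, 4], and the quadratic term in (13) on the invariants of [7].

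We determine the order of the error for any number $K$ of velocities. Let $\eta=\gamma\max_iv_i\le1/2$ and $\max_iv_i/\min_iv_i\le\rho$. We show that the distance between the two models never exceeds
$$C(\rho)\,\eta\,\min\{K,\log n,\log(1/\eta)\}.\tag{1}$$
The constant does not depend on $n$, $p$, time, the initial bids or the resolution of ties. In the two cases treated in [3], the error is thus $O(\eta)$ uniformly in the number of bidders.

For every $\rho>1$ we construct auctions, with one loser per round, whose max-price error has the order (1). So the $O(\eta)$ bound cannot hold uniformly in the number of velocities, even when they are almost equal. We do not compute $C(\rho)$ or determine its best dependence on $\rho$.

The upper bound rests on two facts. First, repeated reversals of the max-price force the numbers of winners and of losers near it to grow geometrically, so comparatively few bidders change sides. Second, the bidders who keep to one side become ordered by velocity.

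Section 2 constructs the continuous model for an arbitrary law of bids and velocities. Section 3 proves the first fact for the discrete model. Section 4 uses the second to obtain (1), and Section 5 proves optimality. Section 6 treats random initial conditions.

## 2 Continuous model

We first define the dynamics on the line and then project it onto $[0,1]$. Except in Section 5, we rescale time so that the velocities lie in $[1,\rho]$, which does not change $\eta$. The letter $C$ denotes constants depending only on $\rho$. Logarithms are in base $2$.

### 2.1 Evolution

Let $(\Xi,\mu)$ be a probability space of bidders, with bounded measurable initial bids $b$ and velocities $v\in[1,\rho]$. Let $p\in(0,1)$. A $p$-quantile of $y$ is a number $\pi$ with $\mu(y<\pi)\le p\le\mu(y\le\pi)$. We require $y_0=b$ and, for almost every $t$,
$$\dot y_t=v\sigma_t,\qquad|\sigma_t|\le1,\qquad\int\sigma_t\,d\mu=2p-1,\tag{2}$$
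$$\sigma_t=1\ \text{ on }\{y_t<\pi_t\},\qquad\sigma_t=-1\ \text{ on }\{y_t>\pi_t\},\tag{3}$$
where $\pi_t$ is a $p$-quantile of $y_t$. The number $(1+\sigma_t)/2$ represents the frequency with which a bidder wins.

With one velocity this is a sticky particle system, for which convexity methods are standard [5, 8]. Different velocities only change the metric.

**Proposition 2.1 (Existence and uniqueness).** *The system (2)–(3) has a unique Lipschitz solution in $L^2(\mu)$. It satisfies (3) for every choice of $p$-quantile.*

*Proof.* Give $L^2(\mu)$ the inner product $\langle y,y'\rangle=\int yy'/v\,d\mu$. Let $\Sigma$ be the set of $\sigma$ allowed by (2), and put $\Phi(y)=\max_{\sigma\in\Sigma}\langle-v\sigma,y\rangle$. For any $p$-quantile $\pi$ of $y$,
$$\langle-v\sigma,y\rangle=\int\sigma(\pi-y)\,d\mu-(2p-1)\pi .$$
Hence the maximizers are exactly the $\sigma\in\Sigma$ satisfying (3). Since $\Phi$ is the support function of a bounded closed convex set, the system reads $\dot y\in-\partial\Phi(y)$.

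For a continuous convex function on a Hilbert space, this inclusion has a unique Lipschitz solution from each initial point. Its right derivative is the element of least norm of $-\partial\Phi(y)$ [2, Theorem 3.1]. ∎

We call $y$ the *exact solution*. The continuous model on $[0,1]$ is $b(t)=\min\{1,\max\{0,y_t\}\}$.

### 2.2 Initial delta measures

Take $n$ bidders of equal mass and $p=k/n$. Write $y_{(1)}\le\dots\le y_{(n)}$ for the ordered bids, and put $\omega_i=1/v_i$ and $\omega(S)=\sum_{i\in S}\omega_i$. The max-price is $q_t=b_{(k)}(t)$.

Let $\mathcal C=\{i:y_i=y_{(k)}\}$. This cluster has $w=k-\#\{i:y_i<y_{(k)}\}$ winning places and $\ell=|\mathcal C|-w$ losing places. Minimizing $\sum v_i\sigma_i^2$ gives the right derivatives of its bids:
$$\dot y_i=\operatorname{sign}(w-\ell)\min\{u,v_i\},\qquad\text{where }u\ge0\text{ solves }\sum_{i\in\mathcal C}\min\{u/v_i,1\}=|w-\ell|.\tag{4}$$
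If no bidder is slower than $u$, this is the harmonic mean rule of [3]. For two velocities it also gives their separation rule. All the $\sigma_i$ in the cluster have the same sign, so
$$\sum_i(1-|\sigma_i|)=2\min\{w,\ell\}.\tag{5}$$

The projection freezes the max-price at the boundary, as in [3].

**Lemma 2.2.** *Let $b\in[0,1]^n$ and suppose that $\theta=\inf\{t:y(t)\notin[0,1]^n\}$ is finite. Up to reflection, at least $2k$ bids equal $0$ at time $\theta$, and $b_i(t)=(y_i(\theta)-v_i(t-\theta))_+$ for all $i$ and $t\ge\theta$.*

*Proof.* After a reflection, which exchanges $k$ and $n-k$, there are times decreasing to $\theta$ at which the lowest bid is negative and has negative derivative. At those times (4) gives $w=k<\ell$. By continuity, a set $Z$ of $2k$ bidders is at $0$ at time $\theta$.

The derivative of $\sum_Z\omega_i(y_i)_+$ is $\sum_{i\in Z,\,y_i>0}\sigma_i$. If $\pi\le0$, every term is $-1$. If $\pi>0$, the omitted terms are $+1$, so the sum is at most $\sum_Z\sigma_i\le0$. Thus the bids of $Z$ remain nonpositive, and every positive bid falls at full speed. ∎

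## 3 Discrete model

In this section we work on the line, with a class of paths containing both the discrete and the continuous evolutions. We bound the number of bidders who change sides in terms of the number gathered at the max-price.

### 3.1 Max-price evolution

Put $\pi=(x_{(k)}+x_{(k+1)})/2$. For $\delta>0$, a *$\delta$-solution* is a Lipschitz path $x$ in $\mathbb R^n$ such that, almost everywhere,
$$\dot x_i=v_i\sigma_i,\qquad|\sigma_i|\le1,\qquad\sum_i\sigma_i=2k-n,$$
with $\sigma_i=1$ if $x_i<\pi-\delta$ and $\sigma_i=-1$ if $x_i>\pi+\delta$. It is *pure* if all $\sigma_i=\pm1$.

The discrete model on the line, interpolated linearly, is a pure $2\eta$-solution. An exact solution is a $\delta$-solution for every $\delta>0$. The reflection $x\mapsto-x$ preserves the definition and exchanges $k$ with $n-k$.

Bids above $\pi+\delta$ fall at speed at least $1$. Looking at the last time at which $x_i\le\pi+h'$, we obtain the following property.

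**(F)** Suppose $\pi(t')\ge\pi(t)-(t'-t)-h$ for all $t\le t'$ in an interval. If $x_i\le\pi+h'$ at one time in the interval, with $h'\ge\delta$, then $x_i\le\pi+h'+h$ for the rest of it.

For $r\ge1$ define
$$\underline x_r=x_{(k+1-r)},\qquad\overline x_r=x_{(k+r)},\qquad g_r=\overline x_r-\underline x_r,$$
with $\underline x_r=-\infty$ for $r>k$ and $\overline x_r=+\infty$ for $r>n-k$. The order statistics and $\pi$ are $\rho$-Lipschitz in time. Let $\varphi(u)=4\delta+\sqrt{8\rho\delta u}$.

**Lemma 3.1.** *Let $c(t)$ be affine with slope $\alpha\in(-1,1)$, and let $\beta=\max\{\alpha,\alpha/\rho\}$. Let $1\le r\le k$ and $r'\ge1$ satisfy $(1+\beta)(r'-1)\le(1-\beta)r$. If $\underline x_r(s)\ge c(s)$ and $\overline x_{r'}\ge c$ on $[s,s+u]$, then $\underline x_r\ge c-\varphi(u)$ on $[s,s+u]$.*

*Proof.* Let $S$ consist of the $n-k+r$ highest bidders at time $s$. Put
$$z_i=(c-2\delta-x_i)_+,\qquad\zeta=(c-3\delta-\pi)_+,\qquad V=\tfrac12\sum_S\omega_iz_i^2 .$$
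Then $V(s)=0$. With $a_i=(1+\sigma_i)/2$, so that $\sum_ia_i=k$, we have
$$\dot V\le\sum_Sz_i\big[(1+\beta)(1-a_i)-(1-\beta)a_i\big].$$

Here $\sum_Sa_i\ge r$. Moreover $z_i\ge\zeta$ when $a_i>0$, and $z_i\le\zeta+2\delta$ when $a_i<1$. If $(1-a_i)z_i>0$ for some $i$, then $\pi+\delta<c$, so every $j$ with $a_j>0$ lies below $c$. At most $k+r'-1$ bids lie below $c$, and so in this case $\sum_{x_j<c}(1-a_j)\le r'-1$. In all cases,
$$\dot V\le(1+\beta)(r'-1)(\zeta+2\delta)-(1-\beta)r\zeta\le4r\delta .$$

At least $r$ members of $S$ lie at or below $\pi$, so $V\ge r\zeta^2/(2\rho)$. It follows that $\pi-\delta\ge c-\varphi(u)$. A bid below the line $c-\varphi(u)$ therefore rises at speed at least $1>\alpha$, and no member of $S$ can cross this line. ∎

**Lemma 3.2 (Gaps close).** *There is $h_0=C\delta$ such that, for $r\le\min\{k,n-k\}$ and $s\le t$,*
$$g_r(t)\le\big(g_r(s)-(t-s)/2\big)_++h_0 .$$
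*For an exact solution the term $h_0$ can be omitted.*

*Proof.* Choose $u=C\delta$ with $\varphi(u)\le u/2$, and suppose $g_r(s)>4\rho u+2\delta$. By reflection we may assume $\overline x_r(s)-\pi(s)>2\rho u+\delta$. On $[s,s+u]$, the quantity $\overline x_r$ stays above both $\pi+\delta$ and $\underline x_r(s)$. In particular it falls by at least $u$. Lemma 3.1, with $c\equiv\underline x_r(s)$ and $r'=r$, shows that $\underline x_r$ falls by at most $u/2$.

Consequently, for every $s$,
$$g_r(s+u)\le\max\{g_r(s)-u/2,\ 6\rho u+2\delta\}.$$
Iterate this inequality and use the Lipschitz bound. For exact solutions, let $\delta\to0$. ∎

### 3.2 Reversals of the max-price

Choose successively $T,h_1,L,H$, each of the form $C\delta$, so that
$$h_0+\varphi(T)\le T/8,\qquad h_1=2\rho T+\delta,\qquad2h_1+\varphi(L)<L/4,\qquad H=2\rho L .$$
Define the *depth*
$$m(t)=\max\{r:\ g_r(s)\le H\text{ for some }s\le t\},$$
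with $\max\emptyset=0$. It is nondecreasing and right-continuous. From now on $M$ ranges over $1,2,4,\dots$, and $I_M=\{t:M\le m(t)<2M\}$. Notice that $g_{2M}>H$ on $I_M$.

An interval $I\subset I_M$ is *rising* if:

- **(R1)** fewer than $k+6M$ bidders satisfy $x_i\le\pi+\delta$ at some time in $I$;
- **(R2)** $\pi(t')\ge\pi(t)-(t'-t)/4-2\rho T$ for all $t\le t'$ in $I$.

It is *falling* if it is rising for $-x$.

**Lemma 3.3.** *The set $I_M$ can be partitioned into at most $C$ intervals $[s,t)$, each rising or falling.*

*Proof.* **Step I: short intervals.** At any time in $I_M$, one of $\overline x_{2M}-\pi$ and $\pi-\underline x_{2M}$ exceeds $2\rho T+\delta$. By the Lipschitz bounds, every subinterval of length at most $T$ is rising or falling.

We may therefore set aside a bounded number of intervals of length $C\delta$. Remove the first $2H$ time units of $I_M$, cut the rest into windows of length $T$, and remove any incomplete last window. Call a window *down* if the increment of $\pi$ over it is less than $-T/4$, *up* if it exceeds $T/4$, and *flat* otherwise.

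**Step II: runs of windows.** A run without down windows satisfies (R2). Suppose $[s,s^*+L]$ lies in such a run and (R1) fails on $[s,s^*]$. Put
$$c(t)=\pi(s^*)+h_1-(t-s^*)/2 .$$
By (F), $\overline x_{6M}(s^*)\le c(s^*)$. Since $g_{2M}(s^*)>2\rho L$, we also have $\underline x_{2M}\le c$ on $[s^*,s^*+L]$. The reflection of Lemma 3.1, with $\alpha=1/2$, $r=6M$ and $r'=2M$, gives
$$\pi(s^*+L)\le\pi(s^*)+h_1-L/2+\varphi(L)<\pi(s^*)-L/4-h_1 .$$
This contradicts (R2). Thus the run is rising once its last $L$ time units, if it has an end, are removed. In the same way, a run without up windows gives a falling interval.

**Step III: turns.** A *turn* is a down window and an up window, in either order, separated only by flat windows. It remains to bound the number of turns.

By reflection, consider a turn whose down window starts at $s$ and whose up window starts at $s'>s$. Let
$$r=m(s-2H),\qquad r'=\lfloor(1+1/(4\rho))r\rfloor+1 .$$
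Lemma 3.2 gives $g_r\le h_0$ from time $s$ on. The pair $r,r'$ is admissible in Lemma 3.1 with $\alpha=-1/8$. Take $c(t)=\pi(s)-h_0-(t-s)/8$. If $\overline x_{r'}\ge c$ throughout the down window, that lemma would give $\pi(s+T)\ge\pi(s)-T/4$, which is false.

Hence $\overline x_{r'}<\pi(s)$ at some time in this window, and so $\overline x_{r'}(s+T)\le\pi(s+T)+2\rho T$. Applying (F) along the flat windows yields $\overline x_{r'}(s')\le\pi(s')+4\rho T$. By the reflected argument, $\underline x_{r'}>\pi(s')$ at some time in the up window, so $\underline x_{r'}(s')\ge\pi(s')-\rho T$. Thus $g_{r'}(s')\le5\rho T\le H$, and
$$m(s')\ge\Big(1+\frac1{4\rho}\Big)m(s-2H).$$

Successive turns start at least $T$ apart, and the next turn starts no earlier than $s'$. So every $C$ turns multiply $m$ by at least $1+1/(4\rho)$. Since $M\le m<2M$, there are at most $C$ turns. ∎

Let $W(t)$ be the set of the $k$ lowest bidders, with ties ordered by label. Put $\sigma^0=1$ on $W(0)$ and $\sigma^0=-1$ elsewhere.

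**Proposition 3.4 (Few bidders change sides).** *There are sets $P_M\subset W(0)$ and $Q_M\subset W(0)^c$, decreasing in $M$, with the following properties.*

1. *$n-|P_M|-|Q_M|\le CM$.*
2. *While $m<2M$, we have $x_i\le\pi+h_1$ on $P_M$ and $x_i\ge\pi-h_1$ on $Q_M$.*
3. *While $m<2M$, we have $\|\sigma-\sigma^0\|_1\le CM$. While $m=0$, we have $\sigma=\sigma^0$.*
4. *$I_M$ splits into at most $C$ intervals. On each, either $\sigma=-1$ on $Q_M$ throughout, or $\sigma=1$ on $P_M$ throughout.*

*Proof.* While $m=0$ we have $g_1>H>2\delta$. Hence $\sigma=\sigma^0$, and $W$ is unchanged up to and including the first time at which $m>0$.

For a rising interval $[s,t)$ from Lemma 3.3, let $Z$ be the set counted in (R1). It contains $W(s)$ and, by continuity, $W(t)$. (If $t=\infty$, put $W(t)=W(s)$.) Call the members of $Z\setminus(W(s)\cap W(t))$ exceptional. There are fewer than $12M$ of them. Make the reflected definition for falling intervals.

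Obtain $P_M$ and $Q_M$ from $W(0)$ and its complement by deleting everyone who is exceptional for some interval in $I_1\cup I_2\cup\dots\cup I_M$. Summing a geometric series proves item 1.

The remaining bidders are on their original side at every endpoint of these intervals. In a rising interval, the members of $Q_M$ therefore stay above $\pi+\delta$, while those of $P_M$ stay at or below $\pi+h_1$ by (F). Also,
$$\|\sigma-\sigma^0\|_1=2\sum_{i\notin W(0)}(1+\sigma_i)\le4(n-k-|Q_M|).$$
Together with the reflected statements, this proves items 2–4. ∎

## 4 The discrete model converges uniformly to the continuous one

Let $b^\gamma(t)$ be the vector of discrete bids in $[0,1]$ after $\lfloor t/\gamma\rfloor$ rounds, and let $q^\gamma_t$ be its $k$-th lowest entry. Ties may be resolved arbitrarily in each round.

**Theorem 4.1.** *Let $1\le k<n$. Suppose that the velocities take $K$ distinct values, with ratios at most $\rho$, and that $\eta=\gamma\max_iv_i\le1/2$. If $b^\gamma(0),b(0)\in[0,1]^n$ and $\|b^\gamma(0)-b(0)\|_\infty\le\eta$, then*
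$$\sup_{t\ge0}|q^\gamma_t-q_t|\le\sup_{t\ge0}\|b^\gamma(t)-b(t)\|_\infty\le C(\rho)\,\eta\,\min\{K,\log n,\log(1/\eta)\}.$$

For integer velocities, the hypothesis on the initial bids allows the rounding used in [3]. The first inequality holds because order statistics are $1$-Lipschitz in the maximum norm. We deduce the second from a statement on the line.

**Theorem 4.2.** *Let $x$ be a pure $\delta$-solution and $y$ an exact solution, with $x(0)=y(0)=b$. If $\|y(t)-b\|_\infty\le R$ on $[0,t^*]$, then on this interval*
$$\|x-y\|_\infty\le C\delta\Lambda,\qquad\Lambda=\min\{K,\log n,\log(2+R/\delta)\}.$$

### 4.1 Exchange between the two sides

We may take $t^*<\infty$. Regard both paths as $\delta$-solutions, and write
$$d=x-y,\qquad e=\pi^x-\pi^y,\qquad f=\sigma^x-\sigma^y,\qquad E=\delta+\sup_{[0,t^*]}\|d\|_\infty .$$
Then $\omega_i\dot d_i=f_i$ and $\sum_if_i=0$. The definition of a $\delta$-solution gives
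$$\begin{aligned}f_i>0&\ \Longrightarrow\ y_i\ge\pi^y-\delta\ \text{ and }\ d_i\le e+2\delta,\\ f_i<0&\ \Longrightarrow\ x_i\ge\pi^x-\delta\ \text{ and }\ d_i\ge e-2\delta.\end{aligned}\tag{6}$$
We will use that the derivative of a maximum of finitely many Lipschitz functions equals, almost everywhere, the derivative of any maximizer.

*Phase $M$* is the set of $t\le t^*$ with $M\le\max\{m^x,m^y\}<2M$. Let $J_M$ be the set of $t\le t^*$ with $\max\{m^x,m^y\}<2M$. Before the first phase, $d=0$. By Proposition 3.4,
$$\|f\|_1\le CM\quad\text{on }J_M.\tag{7}$$

In phase $M$, Lemma 3.2 shows that one of the two paths has $g_M\le H+h_0$. Both therefore have $g_M\le H+h_0+2E$. Call the first $2(H+h_0+2E)\le CE$ time units of the phase its *transient*. After the transient, Lemma 3.2 gives $g^x_M\le h_0$ and $g_M^y=0$. By (5) and the purity of $x$, the rest of the phase satisfies
$$M\le m^x,m^y<2M,\qquad\|f\|_1\ge2M.\tag{8}$$

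From now on $P_M=P_M^x\cap P_M^y$ and $Q_M=Q_M^x\cap Q_M^y$.

**Lemma 4.3.** *On $J_M$, the sums $D=\sum_{P_M}\omega_id_i$ and $D'=\sum_{Q_M}\omega_id_i$ are bounded in absolute value by $CME$.*

*Proof.* Since $\sum_i\omega_id_i=0$, item 1 of Proposition 3.4 gives $|D+D'|\le CME$. By (7), $D$ changes by at most $CME$ during the transient of phase $M$.

By (8), the rest of the phase splits into at most $C$ intervals, on each of which both paths keep one of the alternatives in item 4. If they keep the same alternative, then $D$ or $D'$ is constant. Otherwise $f$ has a single sign on $P_M\cup Q_M$, so $D$ and $D'$ are monotone in the same direction. In either case, the bound on $D+D'$ limits the oscillation of $D$ to $CME$.

Replacing $P_{M/2}$ by $P_M$ changes the sum by at most $CME$. Induction on $M$ completes the proof. ∎

### 4.2 Bidders who keep their side

Fix $M$, write $P=P_M$, and work on $J_M$. Put $h=h_1+\delta$. The line $\hat b_i(t)=b_i+v_it$ is an upper bound for both $x_i$ and $y_i$. For $i,j\in P$,
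$$v_i\ge v_j\ \text{ and }\ x_i(t)<\hat b_i(t)\quad\Longrightarrow\quad x_i(t)\ge x_j(t)-h.\tag{9}$$
Indeed, at the last time $s\le t$ with $x_i\ge\pi^x-\delta$, item 2 of Proposition 3.4 gives $x_i\ge x_j-h$. After $s$, bidder $i$ rises at full speed. The same implication holds for $y$.

For $\lambda\ge0$ and a velocity $\nu$, define
$$z_i(\lambda)=\max\{x_i-\hat b_i,\ d_i-\lambda\},\qquad G(\nu,\lambda)=\sum_{i\in P,\ v_i\ge\nu}\omega_iz_i(\lambda).$$
These quantities are nonincreasing in $\lambda$. Moreover $z_i(0)=d_i$, and $z_i(\lambda)>0$ exactly when $d_i>\lambda$.

**Lemma 4.4.** *Let $\lambda_0=3h\lceil\Lambda\rceil$. There is $C_1=C_1(\rho)$ such that $G(\nu,\lambda_0)\le C_1ME$ on $J_M$ for every velocity $\nu$.*

*Proof.* We have $\omega_i\dot z_i\le f_i$. Hence $\dot G(\nu,\lambda)\le\dot D$, unless some $j\in P$ has $v_j<\nu$ and $f_j<0$. Call such a $j$ a *donor* for $\nu$. We claim that, for a donor $j$,
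$$d_i>\lambda+3h\ \text{ for some }i\in P\text{ with }v_i\ge\nu\quad\Longrightarrow\quad G(v_j,\lambda)>G(\nu,\lambda).\tag{10}$$

By (6), $x_j\ge\pi^x-\delta\ge x_i-h$. Consider $j'\in P$ with $v_j\le v_{j'}<\nu$. Since $d_i>0$, we have $y_i<\hat b_i$, and (9) gives $y_{j'}\le y_i+h$. If $j'=j$ or $x_{j'}<\hat b_{j'}$, then $x_{j'}\ge x_i-2h$, so $d_{j'}>\lambda$ and $z_{j'}(\lambda)>0$. In the remaining case $z_{j'}(\lambda)\ge0$. This proves (10).

We now give two functions $\Psi(t)$, each a maximum of terms $G(\nu,\lambda)-\text{const}$, with $\Psi(0)\le0$. For each, we show that a maximizer has no donor when $\Psi>0$. Then $\dot\Psi\le\dot D$ on $\{\Psi>0\}$, and Lemma 4.3 gives $\Psi\le CME$.

**The bound by $K$.** Let $\nu_1<\dots<\nu_K$ be the velocities, and let $\Psi=\max_lG(\nu_l,3hl)$. At a positive maximizer $l$, some $i$ in the sum has $d_i>3hl$. For a donor of velocity $\nu_{l'}$, (10) would give
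$$G(\nu_{l'},3hl')\ge G(\nu_{l'},3h(l-1))>G(\nu_l,3h(l-1))\ge\Psi,$$
which is impossible. Hence $G(\nu,3hK)\le CME$.

**The logarithmic bounds.** Put
$$\Gamma=\sup_{J_M}\sum_i\omega_i|d_i|,\qquad l^*=\big\lceil\log\min\{n,2+R/\delta\}\big\rceil,$$
$$\Psi=\max_{\nu,\ 0\le l\le l^*}\big[G(\nu,3hl)-2^{-l}\Gamma\big].$$
A positive maximizer $(\nu,l)$ has $l\ge1$. If every $i$ in its sum had $d_i\le3h(l+1)$, then $z_i(3h(l-1))\ge2z_i(3hl)$ for all of them. The pair $(\nu,l-1)$ would then have value at least $2\Psi$. So some $d_i>3h(l+1)$, and (10) excludes donors. We obtain
$$G(\nu,3hl^*)\le CME+2^{-l^*}\Gamma .$$

It remains to estimate $\Gamma$. Clearly $\Gamma\le nE$. With $t_M=\sup J_M$, (7) also gives $\Gamma\le CMt_M$. By item 3 of Proposition 3.4,
$$nR\ge\sum_i\omega_i\sigma_i^0\big(y_i(t_M)-b_i\big)\ge(n-CM)t_M .$$
Thus $n\le2CM$ or $t_M\le2R$. Since $E\ge\delta$, in both cases $\Gamma\le CME\min\{n,2+R/\delta\}$. ∎

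Let $\varepsilon\in(0,1/2]$, to be chosen later. *The constants $C$ do not depend on $\varepsilon$.* Put
$$\lambda_1=\lambda_0+\varepsilon E,\qquad\lambda_2=\lambda_1+2h,\qquad N=\lfloor C_1\rho M/\varepsilon\rfloor+1 .$$
A bidder is *marked* from the first time at which $d_i=\lambda_1$. In phase $M$, let $A(t)$ consist of:

- all marked bidders outside $P_M\cup Q_M$;
- the $N$ fastest marked bidders in each of $P_M$ and $Q_M$, or all of them if there are fewer, with equal velocities ordered by label.

Then $|A|\le N':=C_2M/\varepsilon$ for some $C_2=C_2(\rho)$. During the phase, $A$ changes finitely often, and a bidder can enter it only at the moment she is marked.

**Lemma 4.5.** *In phase $M$, every $j\notin A$ satisfies*
$$f_j>0\ \Longrightarrow\ d_j<\lambda_2,\qquad\qquad f_j<0\ \Longrightarrow\ e<\lambda_2.\tag{11}$$

*Proof.* For unmarked $j$ this follows from (6). Suppose $j\in P\setminus A$ is marked and one of the implications fails. In either case (6) gives $x_j\ge\pi^y+\lambda_2-\delta$.

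Take $i\in P$ with $v_i\ge v_j$. If $x_i<\hat b_i$, then (9) and $y_i\le\pi^y+h_1$ give $d_i\ge\lambda_1$. If $x_i=\hat b_i$, then $z_i(\lambda_0)\ge0$. In this case $d_i$ has also been nondecreasing since time $0$, so $d_i\ge\lambda_1$ if $i$ is marked.

All terms of $G(v_j,\lambda_0)$ are therefore nonnegative, and at least $N$ of them are at least $\varepsilon E/\rho$. This contradicts Lemma 4.4.

For $j\in Q_M$, replace $(x,y)$ by $(-y,-x)$. This preserves $d,e,f,\Gamma$ and exchanges the roles of $P_M$ and $Q_M$. Apart from Lemma 4.3 and the bound on $\Gamma$, which are symmetric, the arguments of this subsection use neither purity nor exactness. They therefore apply to the new pair. ∎

### 4.3 Proof of Theorem 4.2

In phase $M$, put
$$\kappa=\frac{8\rho\delta}{\varepsilon M},\qquad\lambda_3=\lambda_2+2\delta+2\kappa N'.$$
Notice that $\lambda_3$ does not depend on $M$. We claim that
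$$F:=\sum_i\omega_i(d_i-\lambda_3)_+\le CM(\varepsilon E+\delta\varepsilon^{-3})\quad\text{in phase }M.\tag{12}$$
To prove it, consider
$$\mathcal F=\max_{S\subset\{1,\dots,n\}}\Big[\sum_S\omega_i(d_i-\lambda_3)+\kappa\,\omega(S\cap A)^2\Big].\tag{13}$$
It satisfies $F\le\mathcal F\le F+CM\delta\varepsilon^{-3}$.

Let $S$ be a maximizer, and put $S_0=S\cap A$ and $\vartheta=\lambda_3-2\kappa\omega(S_0)$. Then $\vartheta\ge\lambda_2+2\delta$. Removing or adding a set $U$ cannot increase the expression in (13), so
$$\begin{aligned}\sum_U\omega_i(d_i-\vartheta)&\ge\kappa\,\omega(U)^2&&\text{for }U\subset S_0,\\ \sum_U\omega_i(d_i-\vartheta)&\le-\kappa\,\omega(U)^2&&\text{for }U\subset A\setminus S_0 .\end{aligned}$$
In particular $d_i>\vartheta$ on $S_0$ and $d_i<\vartheta$ on $A\setminus S_0$. Let $\mathcal N=\{i\in A:|d_i-\vartheta|\le4\delta\}$. Applying the two inequalities to $\mathcal N\cap S_0$ and $\mathcal N\setminus S_0$ gives
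$$|\mathcal N|\le8\rho\delta/\kappa=\varepsilon M .$$

A bidder entering $A$ has $d_i=\lambda_1<\vartheta$, so she belongs to no maximizer for the new set $A$. Consequently $\mathcal F$ does not jump upward when $A$ changes.

Members of $S\setminus A$ have $d_i\ge\lambda_3$, hence $f_i\le0$ by (11). Between changes of $A$ we therefore have $\dot{\mathcal F}\le\sum_{S_0}f_i$. We estimate this sum with (6) and (11).

- If $e\le\vartheta-2\delta$, then $f\le0$ on $S_0$, and the sum is nonpositive.
- If $e\ge\vartheta+2\delta$, then $f\ge0$ outside $S_0$, and the sum is again nonpositive.
- If $|e-\vartheta|<2\delta$, then $e>\lambda_2$. Thus $f\le0$ on $S_0\setminus\mathcal N$ and $f\ge0$ on $S_0^c\setminus\mathcal N$, which gives
$$2\sum_{S_0}f_i=\sum_{S_0}f_i-\sum_{S_0^c}f_i\le4\varepsilon M-\|f\|_1 .$$

So $\dot{\mathcal F}\le2\varepsilon M$ throughout the phase, and by (8) $\dot{\mathcal F}\le0$ after the transient. The increase of $F$ in phase $M$ is thus at most $CM(\varepsilon E+\delta\varepsilon^{-3})$. Summing over the phases proves (12).

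In phase $M$, one of the paths has $g_M\le H':=H+h_0$. If it is $x$, then $n-k+M$ bidders have $x_i\ge\pi^x-H'$, and $k$ have $y_i\le\pi^y$. If it is $y$, then $k+M$ bidders have $y_i\le\pi^y+H'$, and $n-k$ have $x_i\ge\pi^x$. Either way, at least $M$ bidders have $d_i\ge e-H'$. By (12),
$$e\le\lambda_3+H'+\rho F/M\le C\delta\Lambda+C\varepsilon E+C\delta\varepsilon^{-3}.$$

By (6), $d_i$ cannot increase above $\sup e+2\delta$. Reflecting both paths gives the same bound for $-d_i$. Hence
$$E\le C\delta\Lambda+C\varepsilon E+C\delta\varepsilon^{-3}.$$
Choosing $\varepsilon=\varepsilon(\rho)$ with $C\varepsilon\le1/2$ completes the proof. ∎

### 4.4 Proof of Theorem 4.1

Let $y$ be the exact solution from $b(0)$, and let $\theta\le\infty$ be its exit time from $[0,1]^n$. Let $h_*\ge\eta$ be the bound in Theorem 4.2 for $\delta=4\eta$ and $R=1$. It suffices to bound the error by $Ch_*$ at the times of the rounds.

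**A coupling.** We construct a path $x$ on the line, starting from $b(0)+h_*$ and linear during each round. Suppose $X:=b^\gamma\le x$ at the start of a round. Put $\tilde x_i=X_i$ if $x_i-X_i<2\gamma v_i$, and $\tilde x_i=x_i$ otherwise. The winners for $x$ are the $k$ lowest bidders in $\tilde x$, with ties resolved in favour of the winners for $X$. If $X\le x$ ever fails, use the ordinary rule for $x$.

Since $\tilde x\le x\le\tilde x+2\eta$, the path $x$ is a pure $4\eta$-solution. Since $\tilde x\ge X$, every winner for $X$ with $\tilde x_i=X_i$ also wins for $x$. Bidders with $\tilde x_i\ne X_i$ have a margin of at least $2\gamma v_i$. So the round preserves the inequality $X\le x$ before projection. The projection preserves it too, provided the new vector $x$ is nonnegative.

**Before the exit time.** Theorem 4.2 gives $0\le y\le x\le y+2h_*$ on $[0,\theta]$. By induction, $b^\gamma\le y+2h_*$ at all rounds up to $\theta$. The reflected coupling gives $b^\gamma\ge y-2h_*$.

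**After the exit time.** Suppose $\theta<\infty$ and, by reflection, that the exit is through $0$. Let $\theta'$ be the last multiple of $\gamma$ not exceeding $\theta$. By Lemma 2.2, a set $Z$ of $2k$ bidders has $b_i^\gamma(\theta')\le3h_*$.

Restart the coupling at $\theta'$, with $x_i=3h_*$ on $Z$ and $x_i=+\infty$ elsewhere. The restriction of $x$ to $Z$ is a pure $4\eta$-solution with $k$ winners and $k$ losers, and the corresponding exact solution is constant. By Theorem 4.2, these coordinates stay in $[2h_*,4h_*]$. Thus $q^\gamma\le4h_*$ forever, and at all later rounds
$$\big(b_i^\gamma(\theta')-v_i(t-\theta')\big)_+\le b_i^\gamma(t)\le\max\big\{b_i^\gamma(\theta')-v_i(t-\theta'),\ 5h_*\big\}.$$
Comparison with the formula in Lemma 2.2 finishes the proof. ∎

## 5 Optimality of the error

We construct a cluster that sheds groups of slow bidders one at a time. Each separation is timed so that the remaining bidders gain a fixed fraction of a step over the continuous model.

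**Theorem 5.1.** *For every $\rho>1$ there is $C_*>1$ with the following property. For each $K\ge3$ and $0<\eta\le C_*^{-K}$, there is an auction in $[0,1]$ with at most $C_*^K$ bidders, $K$ velocities with ratios at most $\rho$, largest step $\eta$, and $b^\gamma(0)=b(0)$, such that*
$$\sup_t\,(q^\gamma_t-q_t)\ge(K-2)\eta/4 .$$
*It has one loser per round, and ties are resolved by label.*

*Proof.* We first work on the line, with $\gamma=1$ and largest velocity $1$. Let $x$ and $y$ be the discrete and exact bids, $d=x-y$, and $z(t)=\max_ix_i(t)$. Averages are weighted by $\omega_i$. Put $J=K-1$, and fix an integer $N\ge4$ with $1-2/N\ge1/\rho$.

**Step I: the bidders.** Take groups $B_1,\dots,B_J$ of sizes $n_j=20^{J+1-j}(N+J)$, and a supply of *runners* of velocity $1$. For $0\le j\le J$, let $U_j$ consist of $B_{j+1},\dots,B_J$ and the first $N+j$ runners. For $j\ge1$, let $U_j'$ be $U_j$ without its last runner. Then
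$$U_{j-1}=B_j\cup U_j',\qquad|U_j|\le n_j/19 .$$

Define $\nu_J,\dots,\nu_0$ successively by
$$\sum_{U_j}(1-\nu_j\omega_i)=2,$$
and give $B_j$ the velocity $\nu_j$. Then $\nu_J=1-2/(N+J)$, and
$$\sum_{U_j'}(1-\nu_j\omega_i)=2-(1-\nu_j),\qquad\nu_j-\nu_{j-1}=\frac{1-\nu_j}{\omega(U_{j-1})}.\tag{14}$$
It follows that $1-2/N\le\nu_0<\dots<\nu_J<1$ and $1-\nu_{j-1}\le2(1-\nu_j)$.

All members of $U_0$ start at $0$, and we add further runners one at a time. We show by induction on $j\le J-1$ that the system with $N+j$ runners can be chosen so that, from some integer time $s_j\le e^{CJ}$ on:

- **(a)** in the exact solution, $U_j$ shares the highest bid and moves at speed $\nu_j$, while all other bidders rise at full speed;
- **(b)** at each round, the average of $d$ over $U_j$ is at least $j/4$.

For $j=0$ take $s_0=0$. Assume the statement for $j-1$.

**Step II: a favourable round.** Theorem 4.2 gives $\|d\|_\infty\le CJ$. In the exact solution, each member of $U_{j-1}$ loses at rate at least $(\nu_j-\nu_{j-1})/2\ge e^{-CJ}$. So, for a suitable integer $\tau\le e^{CJ}$, each of them loses in every $\tau$ consecutive rounds after $s_{j-1}$. We consider only rounds after $s_{j-1}+\tau$.

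If $i\in U_{j-1}$ is at least as fast as a bidder holding $z(t)$, comparison at the last loss of $i$ gives
$$x_i(t)\ge z(t)-2v_i.\tag{15}$$
The members of a group lose in rotation, since only a highest bid loses. Call a round a *start* if it begins a rotation of $B_{j+1}$. At a start, all of $B_{j+1}$ bids $z$.

We claim that $B_j$ loses fewer than $n_j/2$ times between consecutive starts $s<s'$. Let $t\le t'$ be its first and last losses in that interval. At time $t'$, the members of $B_{j+1}$ bid at least $z(s)+\nu_{j+1}(t'-s)-2$, whereas $z(t')\le z(s)+\nu_j(t'-s)$. By (14),
$$(1-\nu_j)(t'-s)\le4\omega(U_j).$$

We also have $z(t')\le z(t)+\nu_j(t'-t)$. Together with (15), this shows that each $i\in U_j'$ loses at least $(1-\nu_j\omega_i)(t'-t)/2-1$ times in $[t,t')$. Summing with (14), the number of rounds of $[t,t']$ left for $B_j$ is at most
$$1+|U_j'|+\tfrac12(1-\nu_j)(t'-t)\le|U_j|+2\omega(U_j)\le5|U_j|<n_j/2 .$$
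This proves the claim.

There is therefore a start $s_j\in[s_{j-1}+\tau,\ s_{j-1}+C\tau]$ at which the current, unfinished rotation of $B_j$ is at least half done. At this round the average bid of $B_j$ is at most $z-\nu_j\le z-1/2$. The group $B_{j+1}$ carries at least $19/20$ of the weight of $U_j'$, so by (15) the average bid of $U_j'$ is at least $z-1/10$.

The exact bids of $B_j$ and $U_j'$ coincide, and $B_j$ carries at least $19/20$ of the weight of $U_{j-1}$. Hence the average of $d$ over $U_j'$ is at least
$$\frac{j-1}4+\frac{19}{20}\cdot\frac25>\frac j4+\frac1{12}.\tag{16}$$

**Step III: the separation.** Add a runner with initial bid $z(s_j)-1/4-s_j$. It stays strictly below $z$ through round $s_j$, so the discrete evolution of the others is unchanged until then.

By (16), the old highest exact bid at time $s_j$ lies between $z(s_j)-CJ$ and $z(s_j)-1/3$. The runner gains on it at speed at least $2/(N+J)$. Taking $\tau>CJ(N+J)$, it therefore joins the exact cluster at a time in $(s_{j-1},s_j)$. By (4), property (a) holds from then on.

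The new runner only raises the exact bids of $B_1\cup\dots\cup B_j$. So the sum of $\omega_id_i$ over these groups at time $s_j$ is no larger than it was before the runner was added. Afterwards this sum cannot increase, because their exact bids rise at full speed. As $\sum_i\omega_id_i=0$, (16) gives, for $t\ge s_j$,
$$\sum_{U_j}\omega_id_i(t)\ge\big(\omega(U_j)-1\big)\Big(\frac j4+\frac1{12}\Big)\ge\frac j4\,\omega(U_j).$$
The last inequality uses $\omega(U_j)-1\ge20J$. This proves (b).

**Conclusion.** At time $s_{J-1}$ all of $B_J$ bids $z$, so the discrete max-price is $z$. The exact max-price is the common bid of $U_{J-1}$. By (b), their difference is at least $(J-1)/4$.

Up to this time all bids have absolute value at most $e^{CJ}$. Multiply space and time by $\eta$, and translate by $1/2$. If $C_*$ is large enough, the boundary has not been reached by then. ∎

**Remark 5.2.** Fix $\rho>1$, $n\ge2$, $K\ge1$ and $\eta\le1/2$. Consider all auctions with at most $n$ bidders, at most $K$ velocities with ratios at most $\rho$, largest step $\eta$, and any $p$. Their worst max-price error has exactly the order (1).

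Indeed, apply Theorem 5.1 with the integer part of $\min\{K,\log_{C_*}n,\log_{C_*}(1/\eta)\}$ in place of $K$. If this number is less than $3$, two equally fast bidders starting at $0$ and $1$ already give an error of $\eta/2$ at time $\gamma/2$.

## 6 Random initial condition

Theorem 4.1 contains a bound independent of $n$. We can therefore let $n\to\infty$ and $\gamma\to0$ at unrelated rates.

Let $\mu$ be any probability measure on $[0,1]\times[1,\rho]$. Apply Proposition 2.1 on this space, and denote by $\mu\mathcal T_t$ the law of the projected bid $b(t)$. Let $W_1$ be the Wasserstein distance.

**Corollary 6.1 (Hydrodynamic limit).** *Let $p=k/n\in(0,1)$ and $\gamma\le1/(2\rho)$. Start the discrete model from $n$ independent pairs $\xi_i=(b_i,v_i)$ of law $\mu$, with ties resolved by label. Then, for every $t\ge0$,*
$$\mathbb E\,W_1\Big(\frac1n\sum_i\delta_{b_i^\gamma(t)},\ \mu\mathcal T_t\Big)\le C(\rho)\Big(\gamma\log\frac1\gamma+\frac{1+t}{\sqrt n}\Big).$$

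*Proof.* Take a jointly measurable version of the solution $(y_t,\sigma_t)$ for $\mu$, and let $(y^n,\sigma^n)$ be the exact solution for the sample. Put $d_i=y_i^n(t)-y_t(\xi_i)$ and $f_i=\sigma_i^n(t)-\sigma_t(\xi_i)$, and let $e$ be the difference of the two quantiles.

Almost surely, (6) holds with $\delta=0$ for almost every $t$. Thus $\operatorname{sign}(d_i)f_i\le\operatorname{sign}(e)f_i$, and
$$\frac d{dt}\sum_i\omega_i|d_i|\le\Big|\sum_if_i\Big|=\Big|n(2p-1)-\sum_i\sigma_t(\xi_i)\Big| .$$
The right side has expectation at most $\sqrt n$. Hence $\mathbb E\,\frac1n\sum_i|d_i(t)|\le\rho t/\sqrt n$.

The projections of the $y_t(\xi_i)$ onto $[0,1]$ are independent with law $\mu\mathcal T_t$. Since $W_1$ is the $L^1$ distance between distribution functions, their empirical measure is at expected distance at most $1/(2\sqrt n)$ from this law. The projection is $1$-Lipschitz, so Theorem 4.1 and the triangle inequality complete the proof. ∎
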